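\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\lock}{\mathrm{lock}}
\newcommand{\pass}{\mathrm{pass}}
\newcommand{\topr}{\mathrm{top}}
\newcommand{\own}{\mathrm{own}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
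\newtheorem{remark}{Remark}[section]

\title{The Price of Client Cooldown: Minimax Rate and Transient Time of Federated Learning with Noisy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many Federated Learning (FL) systems, a client that has participated must rest for $\tau$ rounds. We determine the minimax rate of nonconvex stochastic FL under this constraint, up to one factor $\log N$, assuming only smoothness and bounded variance. With $N$ clients, $S$ per round, $K\ge2$ local samples and $T$ rounds, the rate contains a term $(\tau L\Delta\sigma/(\sqrt{NK}\,T))^{2/3}$ caused jointly by cooldown and gradient noise. The lower bound holds for all randomized algorithms, even with adaptive client selection, and the same rate governs reshuffled cyclic participation. As a consequence, we obtain the optimal transient time to linear speedup. For every schedule that visits each client once per epoch, it is $N^2KL\Delta/(S\sigma^2)$ up to logarithms. Reshuffling therefore does not shorten it, and for $S\le\sqrt N$ it is $N$ times longer than with unrestricted selection.
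\end{abstract}

\section{Introduction}

Federated learning (FL) trains one model on data held by $N$ clients, of which only $S$ are active in a round \cite{mcmahan}. If each active client computes $K$ stochastic gradients, the squared gradient norm after $T$ rounds can at best be of order $1/\sqrt{SKT}$ \cite{arjevani}. This benchmark is called linear speedup. Many methods reach it eventually, and they differ in the number of rounds they need first, their \emph{transient time}.

One obstacle is \textbf{client cooldown}. Private training protocols impose a minimum separation between two participations of a device \cite{choquette,xu}. Cyclic schedules have a similar effect, since a client returns only in the next epoch \cite{cho,malinovsky}. In both cases the clients that shaped the current model are exactly those that cannot be asked about it.

A second obstacle is \textbf{gradient noise}. Noisier gradients require more clients per descent step, so more clients are resting when the next step is taken. The two obstacles could therefore interact.

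You and Pu \cite{youpu} proved that their FedSUM methods have the same guarantee, up to logarithms, under uniform sampling, cyclic participation and reshuffled cyclic participation. Their analysis needs no bound on data heterogeneity. It leaves open whether these patterns are equally hard, and what the best possible method achieves when clients must rest. We answer these questions under the same assumptions.

\subsection{Main Results and Contributions}

\begin{itemize}
\item \textbf{Minimax Rate under Cooldown:} For every cooldown $1\le\tau\le N/S$, and for reshuffled cyclic participation with $\tau=N/S$, the optimal error is
\begin{equation}\label{eq:rate}
\cR(T):=\underbrace{\sqrt{\frac{L\Delta\sigma^2}{SKT}}}_{\cR_1}
+\underbrace{\left(\frac{\tau L\Delta\sigma}{\sqrt{NK}\,T}\right)^{2/3}}_{\cR_2}
+\underbrace{\frac{L\Delta}{T}\left(1+\frac{\sqrt N}{S}+\frac{\tau}{N^{1/3}}\right)}_{\cR_3},
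\end{equation}
capped at $L\Delta$ and up to a factor $\log N$. The main finding is $\cR_2$. It shows that the optimal rate is not the sum of the statistical rate and the noiseless rate.

\item \textbf{Optimal Transient Time:} Up to logarithms, linear speedup begins after
\begin{equation}\label{eq:transient}
T_{\rm tr}:=\frac{KL\Delta}{\sigma^2}\left(S+\frac NS+\frac{S^3\tau^4}{N^2}\right)
\end{equation}
rounds. Hence the transient time of FedSUM cannot be improved, beyond logarithms, under any schedule that visits each client once per epoch.

\item \textbf{A Lower Bound That Records Participants:} We build a fixed smooth objective on which progress forces the iterate to encode a large set of recently active clients. Only those clients hold the next descent direction. A variance-reduced method with stateless clients, \textbf{FedDyad}, matches the bound.
\end{itemize}

\subsection{Related Works}

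\textbf{Client participation patterns in FL.}
Upper bounds are known for uniform sampling \cite{scaffold}, arbitrary unavailability \cite{gu,youpu}, cyclic participation \cite{cho} and client reshuffling \cite{malinovsky}. The closest work is \cite{youpu}. For cyclic and reshuffled participation it gives $\cO(\cR_1+N(L\Delta+F_0)/(ST))$, where $F_0$ is the mean squared norm of the initial client gradients. For noiseless nonconvex finite sums, the shuffled variance-reduced methods of \cite{rrvr,medyakov} use $\cO(NL\Delta/\eps^2)$ gradients. A recent survey \cite{survey} notes that none of the lower bounds it collects applies to all algorithms with shuffled access.

\textbf{Lower bounds.}
The term $\cR_1$ is due to Arjevani et al.\ \cite{arjevani}. Peng et al.\ \cite{peng} proved that the factor $\sqrt N$ is necessary for individually smooth finite sums with unrestricted access. Both bounds are free of logarithms. We rederive these terms in our model for completeness. Our contribution is the two terms containing $\tau$.

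We use chain functions, random rotations and soft projections as in \cite{woodworth,carmon}, and we split a chain between machines as in \cite{shamirarj}. Identifying the contributors to an average is the idea of fingerprinting \cite{bun}. Iterates that record their samples appear in generalization lower bounds \cite{amir}. Majority networks built from expanders are classical \cite{pippenger}.

\textbf{Algorithm design.}
FedDyad uses recursive gradient differences \cite{sarah,spider,page}, nested over several scales \cite{snvrg} along a binary tree \cite{asi}. The observation that a short prefix of a permutation is nearly unbiased was used by Shamir \cite{shamir}. What we add is a batch and waiting schedule that attains \eqref{eq:rate}.

\subsection{Problem Setup}

We minimize
\[
f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\E_\xi F_i(x;\xi),\qquad x\in\R^d,
\]
starting from $0$, where $f(0)-\inf f\le\Delta$. The dimension is unrestricted, $N\ge2$, and $S$ divides $N$.

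\begin{assumption}[Smoothness]\label{a:smooth}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{a:var}
For all $i$ and $x$, the vector $\nabla F_i(x;\xi)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.
\end{assumption}

In round $t\in\{0,\dots,T-1\}$, a set $\cS_t$ of at most $S$ clients is active. Each active client receives the whole history and makes up to $K$ adaptive queries at arbitrary points. A query $x$ returns $\nabla F_i(x;\xi)$ for a fresh sample $\xi$. Replies are pooled at the end of the round. After $T$ rounds the algorithm outputs an arbitrary point $\hat x$. Randomization, memory and message sizes are unrestricted. We write $\Err(T)$ for the supremum of $\E\norm{\nabla f(\hat x)}^2$ over all instances.

\section{Client Cooldown in FL}

\subsection{Participation Patterns}

Fix an integer $1\le\tau\le N/S$.

\noindent\textbf{Pattern A: Cooldown.} The server chooses $\cS_t$, but two participations of a client must be at least $\tau$ rounds apart. For $\tau=1$, selection is unrestricted.

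\noindent\textbf{Pattern B: Reshuffled Epochs.} Here $\tau=N/S$. In each epoch of $\tau$ rounds, the clients arrive in a fresh uniformly random order. This is Case~4 of \cite{youpu}.

\noindent\textbf{Pattern C: Arbitrary Epochs.} Again $\tau=N/S$ and each client appears once per epoch. The order may be fixed (Case~3 of \cite{youpu}), random, or chosen adaptively.

\subsection{Separated Participation}

A participation rule chooses $\cS_t$ from earlier replies and independent randomness. We call it \textbf{$\tau$-separated} if no client is ever active twice in one window $\{k\tau,\dots,(k+1)\tau-1\}$. All three patterns are $\tau$-separated.

\begin{remark}[\textbf{Relation to Delay Metrics}]
The metrics $\tau_{\max}$ and $\tau_{\rm avg}$ of \cite{gu,youpu} describe how long a client may be absent. Separation describes how long it must be absent. Its cost remains even when the server controls the schedule.
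\end{remark}

For a target error $\eps^2$, averaging out the noise takes $s=\sigma^2/(K\eps^2)$ participations. In these terms, \eqref{eq:rate} says that each of the $L\Delta/\eps^2$ descent steps costs
\begin{equation}\label{eq:cost}
\mathsf C(s):=1+\frac{\sqrt N+s}{S}+\tau\left(N^{-1/3}+\sqrt{s/N}\right)
\end{equation}
rounds.

\section{The FedDyad Method}

FedDyad works in \emph{phases}. During a phase, clients arrive in a fresh uniformly random order, $S$ per round, for at most $N/S$ rounds. A new phase can always begin after at most $\tau$ idle rounds. Under Pattern A the server waits and then draws a permutation. Under Pattern B it waits for the next epoch.

Given a parameter $s\ge1$, let $Q$ and $v$ be the largest powers of two with
\[
Q\le\max\left\{1,\tfrac14\min\{\sqrt N,\,N/s\}\right\},\qquad
v\le\max\left\{1,\tfrac14\min\{N^{1/3},\sqrt{N/s},\,\tau\}\right\}.
\]
Then $v\le Q$. Step $k$ has scale $h(k):=\gcd(k,Q)$. For a scale $h<Q$, the batch size is
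\[
b_h:=\left\lceil h^{3/2}u_h^{1/2}+s\sqrt h\right\rceil,\qquad
u_h:=v\ \text{ if }h<v,\qquad u_h:=Q\ \text{ otherwise}.
\]
A step with $v\le h(k)<Q$ has a phase of its own. The $v-1$ steps between consecutive multiples of $v$ share one phase.

\begin{algorithm}[htbp]
\caption{FedDyad: Dyadic Variance Reduction with Resting Clients}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0=0$, number of steps $P$, parameter $s\ge1$.
\For{$k=0,\dots,P-1$, with $h=h(k)$}
\If{$h=Q$}
\State Run $\lceil s/N\rceil$ complete phases, with $K$ queries at $x_k$ per participation.
\State Let $g_k$ be the average of all replies.
\Else
\State Take the first $b_h$ clients in the next $\lceil b_h/S\rceil$ rounds of this step's phase.
\State Each averages $\lfloor K/2\rfloor$ gradients at $x_k$, does the same at $x_{k-h}$, and sends the difference.
\State Let $g_k$ be $g_{k-h}$ plus the average of these differences.
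\EndIf
\State Set $x_{k+1}=x_k-g_k/(4L)$.
\EndFor
\State \textbf{Output} a uniformly random point among $x_0,\dots,x_{P-1}$.
\end{algorithmic}
\end{algorithm}

\textbf{Choice of $v$.}
A shared phase uses about $v(v+s)$ clients. Excluding them biases a gradient difference by a fraction of about $v(v+s)/N$, and this bias accumulates over $v$ steps. The method pauses before $v^2(v+s)$ reaches $N$. The lower bound shows that such pauses are necessary.

\section{Convergence Results}

Throughout, $c$ and $C$ denote positive absolute constants.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $K\ge1$ and $T\ge N/S$. Under Assumptions \ref{a:smooth} and \ref{a:var}, every randomized algorithm with any $\tau$-separated participation rule satisfies
\[
\Err(T)\ge\frac{c}{\log N}\min\{L\Delta,\cR(T)\}.
\]
This remains true if only instances with $F_0:=\frac1N\sum_i\norm{\nabla f_i(0)}^2\le CL\Delta$ are allowed.
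\end{theorem}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $K\ge2$ and $T\ge6N/S$. Suppose Assumptions \ref{a:smooth} and \ref{a:var} hold. Under Pattern A or B, FedDyad with suitable $P$ and $s$ (or the output $0$, when the bound is trivial) satisfies
\[
\Err(T)\le C\min\{L\Delta,\cR(T)\}.
\]
\end{theorem}

\begin{corollary}[Transient Time]\label{cor:transient}
Let $\sigma>0$, $K\ge2$ and $T\ge6N/S$. If $T\ge T_{\rm tr}$, then error $C\cR_1$ is attainable under Patterns A and B. Conversely, suppose that an algorithm with a $\tau$-separated rule has $\Err(T)\le A\cR_1<cL\Delta/\log N$ for some $A\ge1$. Then
\[
T\ge T_{\rm tr}/(CA\log N)^6.
\]
\end{corollary}

\begin{remark}
For $\tau=N/S$, the time $T_{\rm tr}$ is of order $N^2KL\Delta/(S\sigma^2)$. When $F_0=\cO(L\Delta)$, the FedSUM bound reaches $\cO(\cR_1)$ at this time for any fixed cyclic order. Thus neither reshuffling nor an adaptive order within epochs improves the transient time by more than logarithms.
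\end{remark}

\begin{remark}
Let $S\le\sqrt N$. By \eqref{eq:cost}, the worst slowdown caused by cooldown is of order $1+S\tau/N^{3/4}$, attained at $s=\sqrt N$. Up to logarithms, cooldown is therefore free at all noise levels exactly when at most $N^{3/4}$ clients rest at a time. Without noise the threshold is $N^{5/6}$.
\end{remark}

\begin{table}[htbp]
\caption{Optimal costs for $S\le\sqrt N$, up to logarithms, compared with the FedSUM guarantee. Transient times are in units of $KL\Delta/\sigma^2$.}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\textbf{Pattern}&\textbf{Participations per step}&\textbf{Transient time}\\\hline
Unrestricted selection&$\sqrt N+s$&$N/S$\\
Cooldown $\tau$&$\sqrt N+s+S\tau(N^{-1/3}+\sqrt{s/N})$&$N/S+S^3\tau^4/N^2$\\
Reshuffled epochs&$N^{2/3}+\sqrt{Ns}+s$&$N^2/S$\\\hline
FedSUM bound \cite{youpu}, Cases 1, 3, 4&$N+s$&$N^2/S$
\end{tabular}
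\end{table}

\section{Conclusion}

Cooldown and gradient noise together create a $T^{-2/3}$ term that no algorithm can remove. For long cooldowns this term sets the transient time, which is then no better for reshuffled epochs than for a fixed order. Three questions remain. The bounds differ by a factor $\log N$. The upper bound needs two queries per participation. Finally, the hard instances have very large dimension, so better rates may be possible in small dimension.

\newpage
\appendix

Appendix \ref{app:idea} explains the lower bound informally, and Appendix \ref{app:prelim} collects preliminary facts. Appendix \ref{app:upper} analyzes FedDyad. Appendix \ref{app:construction} builds the hard instances, and Appendix \ref{app:info} bounds the progress of any algorithm on them. Appendix \ref{app:final} completes the proofs.

\section{The Techniques Behind the Lower Bound}\label{app:idea}

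In this informal description we ignore logarithms and measure objective values in units of $\eps^2/L$.

The instance is a chain of \emph{links}, each of which uses one unit of the initial gap. A link has about $s$ blocks. Because of noise, one participation reveals about one block, and the revealed direction is specific to the client. After $J$ links, the iterate must encode a set of about $Js$ recent participants.

We give the next descent direction only to those clients. Their gradients must be larger by a factor $N/(Js)$ to move the average. Building up such gradients smoothly uses $N/(Js)$ units. With $J=\sqrt{N/s}$, the algorithm must therefore wait for a returning client once every $\sqrt{N/s}$ units. This gives $\cR_2$.

An algorithm could try to escape in three ways.
\begin{itemize}
\item It could average many clients to erase their identities. We counter this with a sequence of cones that opens gradually into an orthant.
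\item It could record only a few participants. A majority network rules this out, and merges the $s$ blocks in logarithmically many layers.
\item It could let one client reveal blocks of many links at once. A selector keeps at most one link open at any point.
\end{itemize}

\section{Notations and Preliminary Results}\label{app:prelim}

A function is \emph{$B$-smooth} if its gradient is $B$-Lipschitz. We write $[k]=\{1,\dots,k\}$, $\Lambda=\lceil\log_2(4N)\rceil$ and
\[
\mathsf T(\eps):=\frac{L\Delta}{\eps^2}\,\mathsf C\!\left(\frac{\sigma^2}{K\eps^2}\right).
\]

\begin{lemma}\label{lem:convert}
Let $A\ge1$. If $\eps^2\ge A\cR(T)$, then $\mathsf T(\eps)\le3T/A$. If $\mathsf T(\eps)\le AT$, then $\eps^2\ge\cR(T)/(3A)$.
\end{lemma}
\begin{proof}
Both claims follow from $\mathsf T(\eps)/T=(\cR_1/\eps^2)^2+(\cR_2/\eps^2)^{3/2}+\cR_3/\eps^2$.
\end{proof}

\begin{lemma}\label{lem:expander}
There is an absolute constant $d_0\ge2$ with the following property. For each $k\ge1$, one can assign to each of $4^{k-1}$ children a list of $d_0$ parents, out of $4^k$, using each parent at most $d_0$ times. Whenever at most a quarter of the parents are marked, at most $1/16$ of the children have at least half of their list marked.
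\end{lemma}
\begin{proof}
For every $q$, there is an $8$-regular multigraph on $q^2$ vertices whose nontrivial eigenvalues are at most $5\sqrt2$ in modulus (Gabber and Galil; see \cite[Section 8]{hlw}). Take $q=2^k$. A fixed power of this graph has normalized nontrivial eigenvalues at most $1/16$ in modulus. By Chebyshev's inequality, the fraction of vertices with at least half of their neighbors marked is at most $16\cdot16^{-2}\cdot\frac14=\frac1{64}$. Take any quarter of the vertices as children.
\end{proof}

\section{Convergence Analysis for FedDyad}\label{app:upper}

Sums over $h$ run over powers of two. We use $\sum_{h<u}\sqrt h\le2.5\sqrt u$ when $u$ is a power of two, and $\sum_hh^{-1/2}\le3.5$.

\begin{lemma}\label{lem:rounds}
Every phase fits in $N/S$ rounds, and a shared phase uses at most $N/(2v)$ clients. The first $P\ge1$ steps take at most $3N/S+CP\,\mathsf C(s)$ rounds.
\end{lemma}
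\begin{proof}
If some scale $h<Q$ exists, then $Q\ge2$ and $b_h\le2(Q^2+sQ)\le N$. Shared phases exist only if $v\ge2$. Such a phase uses
\[
\sum_{h<v}\frac{v}{2h}\,b_h\le4v(v+s)\le\frac N{2v}
\]
clients, because $v^3\le N/64$ and $v^2s\le N/16$. Since $v\le\tau/4$, it lasts at most $v+N/(4S)\le N/S$ rounds.

There are at most $1+P/Q$ steps of scale $Q$. Each takes at most $2(N+s)/S$ rounds, including waiting. There are at most $P/h$ steps of each scale $h<Q$, and $\sum_{h<Q}b_h/h\le7(Q+s)$. These steps occupy at most $1+2P/v$ phases. The total number of rounds is thus at most
\[
\Big(1+\frac PQ\Big)\frac{2(N+s)}S+P+\frac{7P(Q+s)}S+\Big(1+\frac{2P}v\Big)\tau.
\]
To conclude, use $Q\le\sqrt N$, $N/Q\le8(\sqrt N+s)$ and $\tau/v\le8\,\mathsf C(s)$.
\end{proof}

\begin{lemma}\label{lem:descent}
The output of FedDyad satisfies $\E\norm{\nabla f(\hat x)}^2\le8L\Delta/P+44\sigma^2/(Ks)$.
\end{lemma}
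\begin{proof}
Let $e_k=g_k-\nabla f(x_k)$. At step $k$, condition on the identities and samples of the clients used earlier. The positions used in a phase are deterministic. Hence the new batch is uniform among the clients not yet used in that phase.

For $h=h(k)<Q$, write $e_k=e_{k-h}+M_k+B_k$, where $B_k$ is the conditional mean of $e_k-e_{k-h}$. Put $D_k=\norm{x_k-x_{k-h}}$. Each client's true gradient difference has norm at most $LD_k$. Removing $m_0$ clients changes the mean of these differences by at most $2m_0LD_k/N$. By Lemma \ref{lem:rounds},
\[
\norm{B_k}\le\frac{LD_k}v\ \text{ if }h<v,\qquad B_k=0\ \text{ if }h\ge v,\qquad
\E\norm{M_k}^2\le\frac{L^2\E D_k^2+6\sigma^2/K}{b_h}.
\]
For $h(k)=Q$, set $M_k=e_k$ and $B_k=0$. Then $\E\norm{M_k}^2\le\sigma^2/(Ks)$. The $M_k$ are martingale differences.

Unrolling the recursion writes $e_k$ as a sum of terms $M_{k'}+B_{k'}$, with at most one $k'$ of each scale. An index $k'$ of scale $h$ occurs in at most $h$ such sums. Let $Z=\sum_{k<P}\E\norm{x_{k+1}-x_k}^2$. For a fixed scale $h<Q$, the intervals $[k'-h,k')$ are disjoint, so $\sum_{h(k')=h}\E D_{k'}^2\le hZ$.

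By orthogonality, the second moments of the martingale parts sum to at most
\[
L^2Z\sum_{h<Q}\frac{h^2}{b_h}+\frac{P\sigma^2}K\Big(\frac1s+\sum_{h<Q}\frac6{b_h}\Big)\le5L^2Z+\frac{22P\sigma^2}{Ks}.
\]
By Minkowski's inequality over scales, those of the bias parts sum to at most $(\sum_{h<v}hL\sqrt Z/v)^2\le L^2Z$. Therefore
\[
\sum_{k<P}\E\norm{e_k}^2\le12L^2Z+\frac{44P\sigma^2}{Ks}.
\]
Smoothness gives
\[
f(x_{k+1})\le f(x_k)-\frac{\norm{\nabla f(x_k)}^2}{8L}-\frac{3L}2\norm{x_{k+1}-x_k}^2+\frac{\norm{e_k}^2}{8L}.
\]
Sum over $k$ and take expectations. The terms containing $Z$ cancel, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\eps^2=A\cR(T)$ for a large constant $A$. If $\eps^2\ge L\Delta$, output $0$, which satisfies $\norm{\nabla f(0)}^2\le2L\Delta$. Otherwise take $P=\lceil L\Delta/\eps^2\rceil$ and $s=\max\{1,\sigma^2/(K\eps^2)\}$. By Lemma \ref{lem:descent}, the error is at most $52\eps^2$. Since $\mathsf C(1)\le2\mathsf C(0)$, Lemmas \ref{lem:rounds} and \ref{lem:convert} bound the number of rounds by $3N/S+C\mathsf T(\eps)\le T$.
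\end{proof}

\section{Construction of the Hard Instances}\label{app:construction}

Let $n$ be the largest power of four with $n\le N/2$. Clients $1,\dots,n$ are \emph{carriers}, and the others are \emph{helpers}. The construction has the following parameters:
\begin{itemize}
\item $E$ stages of $J$ links each, with the links numbered $1,\dots,EJ$;
\item $G\le n$ blocks per link, where $G$ is a power of four;
\item a number $\gamma\in\{1,G\}$ and a probability $p\in(0,1]$;
\item an integer $m\in[n]$, with $\rho:=n/m$.
\end{itemize}
Block $g$ has a set $H_g\subseteq[n]$ of $n/\gamma$ holders. If $\gamma=1$, every carrier holds every block. If $\gamma=G$, the sets $H_g$ partition $[n]$.

We track information with \emph{tokens}. There is a block token $(j,g,i)$ for each link $j$, block $g$ and holder $i\in H_g$. There is also a pass token $e$ for each stage $e\in[E]$.

\subsection{Registers}

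A \emph{register} $r$ has a finite index set $I_r$, a weight $\kappa_r\le1$, a radius $\rho_r\ge\kappa_r$, and a parameter $\theta_r\in[0,1]$. Its space is $\R^{I_r}$, with standard basis $(w_\alpha)$ and inner product
\begin{equation}\label{eq:ip}
\ip z{z'}=\sum_\alpha z_\alpha z'_\alpha+\theta_r^2\Big(\sum_\alpha z_\alpha\Big)\Big(\sum_\alpha z'_\alpha\Big).
\end{equation}
Let $\cH$ be the orthogonal sum of all register spaces. Norms, gradients and projections on $\cH$ refer to \eqref{eq:ip}. Put
\[
\cY=\{y\in\cH:\ y\ge0\text{ and }\norm{y_r}\le\rho_r\text{ for all }r\},\qquad\hat y_r=y_r/\rho_r.
\]
Every index has a \emph{certificate}, which is a set of tokens. A register is either a \emph{source} or a \emph{gate}. A gate $r$ has an input $q_r(y)\in\R^{I_r}$ that depends on its parent registers. Unless stated otherwise, $\theta_r=0$ and $\kappa_r=\rho_r=1$.

\begin{enumerate}
\item \textbf{Blocks.} For each $j$ and $g$ there is a source $(j,g)$ with index set $H_g$, with $\theta=1$, and with weight and radius $G^{-1/2}$. Index $i$ has certificate $\{(j,g,i)\}$.

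\item \textbf{Copies.} A copy of a register $r$ is a gate with the same indices and certificates, and with input $\hat y_r$. Each block is followed by a chain of successive copies with $\theta=\frac12,\frac14,\dots,n^{-1/2}$, and then one with $\theta=0$. All have weight and radius $G^{-1/2}$. The last copies in link $j$ form its layer $0$.

\item \textbf{Majorities.} For $1\le l\le\log_4G$, layer $l$ has $G/4^l$ gates of weight and radius $(G/4^l)^{-1/2}$. Each has parents $r_1,\dots,r_{d_0}$ in layer $l-1$, given by Lemma \ref{lem:expander}. Its indices are the tuples $\alpha$ with $\alpha_k\in I_{r_k}\cup\{*\}$ in which at least half of the entries differ from $*$. The certificate of $\alpha$ is the union of the certificates of those entries, and the input is
\[
q_\alpha=\prod_{k:\alpha_k\ne*}(\hat y_{r_k})_{\alpha_k}.
\]
The single register in the last layer is $\topr_j$.

\item \textbf{Passes.} For each stage $e$, the source $\pass_e$ has one index, with certificate $\{e\}$.

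\item \textbf{Keys and locks.} Link $j$ has a gate $\key_j$ of radius $\sqrt\gamma$. Stage $e$ has a gate $\lock_e$ of radius $\rho$. The gate $\key_1$ has one index, an empty certificate and input $1$.

The \emph{successor} of link $j$ is $\lock_e$ if $j=eJ$, and is $\key_{j+1}$ otherwise. It has index set $I_{\key_j}\times I_{\topr_j}$, certificates given by unions, and input $\hat y_{\key_j}\otimes\hat y_{\topr_j}$. For $e<E$, the gate $\key_{eJ+1}$ is a copy of $\pass_e$.
\end{enumerate}

For each index $\alpha$ of a lock, fix a set $\own(\alpha)$ of exactly $m$ carriers. If the block tokens in its certificate name at least $m$ carriers, choose $\own(\alpha)$ among them. Otherwise choose it arbitrarily.

\subsection{The Function Held by Helpers}

Let $a\in(0,1)$ be a constant to be fixed below. For each gate $r$ define
\[
z_r=y_r+a\kappa_rq_r(y),\qquad\phi_r(y)=\kappa_r\sqrt{a^2\kappa_r^2+\norm{z_r}^2}.
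\]
Put $\phi_r=0$ for sources, and let $\Phi=\sum_r\phi_r$.

On $\cY$, each $q_r$ is nonnegative. It and its first two derivatives in the normalized parents are bounded by a constant. Indeed, $q_r$ is constant, or a contraction, or a coordinate projection of a tensor product of at most $d_0$ vectors $(1,\hat y_{r_k})$. Each register has at most $d_0$ children, and a child has at most twice the weight of its parent.

Thus $z_r$ has first derivative at most $Ca$ in its parents, and second derivative at most $Ca/\kappa_r$. The square root is $1$-Lipschitz and $1/(a\kappa_r)$-smooth in $z_r$. Hence there is a constant $C_1\ge1$, independent of $a$, such that on $\cY$
\begin{equation}\label{eq:phi}
0\le\phi_r\le C_1\kappa_r\rho_r,\qquad
\norm{\nabla_r(\Phi-\phi_r)}\le C_1a\kappa_r,\qquad
\norm{\nabla^2\Phi}\le C_1/a.
\end{equation}

Set $\lambda=2C_1/a$. Choose $\delta>0$ so that $\delta\sqrt{|I_r|}\le a\kappa_r$ for all $r$. Define
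\begin{equation}\label{eq:Psi}
\Psi(x)=\max_{y\in\cY}\Big\{\lambda\ip xy-\frac\lambda2\norm y^2+\Phi(y)-\delta\sum_{r,\alpha}y_{r,\alpha}\Big\}.
\end{equation}
The maximand is $\lambda/2$-strongly concave on the compact convex set $\cY$. Its maximizer $y(x)$ is therefore unique and $2$-Lipschitz, and $\nabla\Psi(x)=\lambda y(x)$.

\subsection{The Functions Held by Carriers}

Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$. Fix a smooth $\psi$ with $0\le\psi'\le1$, with $\psi(u)=u$ on $[-3,3]$, and with $\psi'=0$ outside $[-4,4]$. For keys and locks, write $\bar x_r=(x_r-\delta)_+$ coordinatewise. Define the selectors $\omega_j$ by
\[
\nu_j=\Big(\frac{\|\bar x_{\key_j}\|}{\sqrt\gamma}-\frac14\Big)_+,\qquad
\omega_j=\chi(\nu_j^2)\Big[1-\chi\Big(3\sum_{k>j}\nu_k^2\Big)\Big].
\]
The \emph{selected} link at $x$ is the largest $j$ with $\nu_j^2>1/10$, if there is one. For every other link $k$, the function $\omega_k$ vanishes near $x$.

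Both $\gamma\nu_j^2$ and $\gamma\sum_{k>j}\nu_k^2$ are squared distances to closed convex sets. A squared distance $D^2$ of this kind is $2$-smooth and has gradient norm $2D$. Since $\chi'$ has compact support, $\omega_j$ is $C/\sqrt\gamma$-Lipschitz and $C/\gamma$-smooth.

Next define
\[
u_{j,g,i}=\frac{\gamma^2}G\,\psi\Big(\frac{\sqrt G}\gamma\ip{w_i}{x_{(j,g)}}\Big),\qquad
\mu_{e,i}=\frac{\sum_{\alpha:\,i\in\own(\alpha)}(\bar x_{\lock_e})_\alpha^2}{\rho^2+\norm{\bar x_{\lock_e}}^2}.
\]
By the quotient rule, $\mu_{e,i}\in[0,1]$ is $C/\rho$-Lipschitz and $C/\rho^2$-smooth.

A sample $\xi$ of carrier $i$ is \emph{successful} with probability $p$. In that case it picks one of the $G/\gamma$ blocks held by $i$ uniformly, and sets $\xi_g=G/(\gamma p)$ for that block. All other entries of $\xi$ are zero. Thus $\E\xi_g=1$ for each held block. Let
\[
h_i(x;\xi)=\sum_j\omega_j\sum_{g:\,i\in H_g}\xi_gu_{j,g,i}+\rho^2\sum_e\mu_{e,i}\,\psi(x_{\pass_e}/\rho).
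\]
Since $|\own(\alpha)|=n/\rho$, the average $\bar h=\frac1n\sum_i\E h_i(\cdot\,;\xi)$ equals
\begin{equation}\label{eq:hbar}
\bar h=\sum_j\omega_j\bar u_j+\rho\sum_e\mu_e\,\psi(x_{\pass_e}/\rho),\qquad
\mu_e=\frac{\norm{\bar x_{\lock_e}}^2}{\rho^2+\norm{\bar x_{\lock_e}}^2}.
\end{equation}
Here $\bar u_j=\frac1n\sum_g\sum_{i\in H_g}u_{j,g,i}$ depends only on the blocks of link $j$, and
\begin{equation}\label{eq:ubar}
\nabla_{(j,g)}\bar u_j=\frac{1}{\sqrt G\,|H_g|}\sum_{i\in H_g}\psi'\Big(\frac{\sqrt G}\gamma\ip{w_i}{x_{(j,g)}}\Big)w_i.
\end{equation}
As $\norm{w_i}=\sqrt2$, the function $\bar u_j$ is $\sqrt2$-Lipschitz. It vanishes at $0$.

\subsection{Stationary Points}

\begin{lemma}\label{lem:stationary}
There are absolute constants $a,\beta\in(0,1/4)$ with the following property. If $\zeta:=\lambda x-\nabla\Psi(x)-\beta\nabla\bar h(x)$ has norm at most $a/4$, then $x_{\pass_E}\ge1/2$.
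\end{lemma}
\begin{proof}
Write $y=y(x)$, so that $\lambda(x-y)=\zeta+\beta\nabla\bar h(x)$. Call a register \emph{quiet} if $\norm{\zeta_r}\le a\kappa_r$, and \emph{full} if $\norm{y_r}=\rho_r$. Then
\begin{equation}\label{eq:quiet}
\sum_{r\text{ not quiet}}\kappa_r^2\le\frac1{16}.
\end{equation}
In particular, every register of weight one is quiet.

\textbf{Step 1: choice of constants.} On the blocks of one link, taken together, $y$ has norm at most $1$. There $x-y$ has norm at most $(a+\sqrt2\beta)/\lambda\le1$. Hence $|\bar u_j(x)|\le2\sqrt2$.

At most one link is selected. So \eqref{eq:hbar} and \eqref{eq:ubar} give $\|\nabla_r\bar h(x)\|\le C_2\kappa_r$ for all $r$, where $C_2\ge2$ does not depend on $a$ or $\beta$. Fix
\[
\beta=\frac1{16C_2},\qquad a=\frac{\beta}{4(C_1+2)}.
\]
Every quiet register then satisfies $\norm{x_r-y_r}\le\kappa_r/8$.

\textbf{Step 2: registers that are not full.} Let $r$ be quiet and not full. Every nonnegative unit vector $w\in\R^{I_r}$ is a feasible direction in \eqref{eq:Psi}. First-order optimality, \eqref{eq:phi} and the choice of $\delta$ give
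\begin{equation}\label{eq:force}
\ip{\nabla_r\phi_r(y)+\beta\nabla_r\bar h(x)}w\le(C_1+2)a\kappa_r=\beta\kappa_r/4.
\end{equation}
Suppose that $r$ is a gate and $\norm{z_r}\ge a\kappa_r/2$. Taking $w=z_r/\norm{z_r}$ makes the left side at least $(\frac1{\sqrt5}-\frac1{16})\kappa_r$, a contradiction. Nonnegative vectors have nonnegative inner products, so $\norm{z_r}\ge\max\{\norm{y_r},a\kappa_r\norm{q_r}\}$. We conclude that
\begin{equation}\label{eq:gate}
\text{a quiet gate is either full, or has }\norm{y_r}<a\kappa_r/2\text{ and }\norm{q_r}<1/2.
\end{equation}

\textbf{Step 3: the last full key.} By \eqref{eq:gate}, $\key_1$ is full. Let $\key_j$ be the last full key. Then $\|\bar x_{\key_j}\|\ge\sqrt\gamma-\frac18-a>\frac34\sqrt\gamma$. Every later key $r$ has $\norm{\bar x_r}\le\frac18+a<\frac14$. Therefore $\omega_j(x)=1$.

Consider a quiet block $r$ of link $j$. It has $\norm{x_r}\le\frac98G^{-1/2}$, so every factor $\psi'$ in \eqref{eq:ubar} equals $1$. Thus $\nabla_r\bar h(x)$ is nonnegative and its coordinates sum to $\kappa_r$. Since $\theta_r=1$, its norm is at least $\kappa_r$. By \eqref{eq:force}, the block is full.

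Along a chain of copies, the norm of a fixed vector decreases by at most a factor $2$ per step. For the last step this uses $(\sum_\alpha z_\alpha)^2\le n\sum_\alpha z_\alpha^2$. By \eqref{eq:gate}, a quiet copy of a full register is therefore full. By \eqref{eq:quiet}, at most $1/16$ of layer $0$ is not full.

Suppose that at most a quarter of some layer is not full. In the next layer, at most $1/16$ of the gates have half or more of their parents not full, by Lemma \ref{lem:expander}. At most $1/16$ are not quiet. All the others have $\norm{q_r}\ge1$ and are full. By induction, $\topr_j$ is full.

\textbf{Step 4: the lock.} The successor of link $j$ has an input of norm $1$, so it is full. By the choice of $j$, it must be a lock, say $\lock_e$. Then $\norm{\bar x_{\lock_e}}\ge\frac34\rho$, so $\mu_e\ge9/25$. Also $|x_{\pass_e}|\le9/8$, so $\nabla_{\pass_e}\bar h(x)=\mu_e>1/4$. By \eqref{eq:force}, $\pass_e$ is full.

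If $e<E$, then \eqref{eq:gate} makes $\key_{j+1}$ full, contrary to the choice of $j$. Hence $e=E$ and $x_{\pass_E}\ge7/8$.
\end{proof}

\subsection{The Client Objectives}

Let $\Theta_i=\frac Nn\beta h_i$ for carriers and $\Theta_i=\frac N{N-n}\Psi$ for helpers. The means of these functions are Lipschitz. Let $r_0\ge1$ bound their Lipschitz constants, and define the soft projection
\[
\pi(X)=r_0\,\psi(\norm X/r_0)\,X/\norm X,\qquad X\in\R^d.
\]
This map is $1$-Lipschitz and equals the identity for $\norm X\le3r_0$. Its values have norm at most $4r_0$, and its second derivative is at most $C/r_0$. For a linear isometry $U:\cH\to\R^d$, set
\begin{equation}\label{eq:F}
F_i(X;\xi)=\frac\lambda2\norm X^2-\Theta_i(U^*\pi(X);\xi).
\end{equation}

\begin{lemma}\label{lem:instance}
The instance \eqref{eq:F} has the following properties.
\begin{enumerate}
\item[(a)] Every $f_i$ is $L_0$-smooth, for an absolute constant $L_0$.
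\item[(b)] The variance is at most $CG/p$. It is zero if $\gamma=G$ and $p=1$.
\item[(c)] $f(0)-\inf f\le C\Gamma$, where $\Gamma:=E\,(J(\Lambda+\sqrt\gamma)+\rho)$.
\item[(d)] If $\norm{\nabla f(X)}\le a/4$, then $(U^*\pi(X))_{\pass_E}\ge1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $\Psi$ is $2\lambda$-smooth. The sum $\sum_{g:\,i\in H_g}u_{j,g,i}$ has $G/\gamma$ terms on orthogonal registers. It is bounded by $4\gamma$, is $\sqrt{2\gamma}$-Lipschitz, and is $C$-smooth. Its product with $\omega_j$ is therefore $C$-smooth. Near any point, at most one $j$ contributes.

The terms containing $\mu_{e,i}$ are $C$-smooth and use disjoint registers for different $e$. Finally, $N/n\le8$, and composing with $\pi$ adds at most a constant by the choice of $r_0$.

(b) For a successful sample, the gradient of the first sum in $h_i$ has norm at most
\[
\frac{CG}{\gamma p}\Big(\frac\gamma{\sqrt G}+\frac{\gamma^{3/2}}G\Big)\le\frac{2C\sqrt G}p.
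\]
Otherwise this gradient is zero. The second sum does not depend on $\xi$. If $\gamma=G$ and $p=1$, then $\xi$ is deterministic.

(c) We have $f(0)=-\Psi(0)\le0$. With $x=U^*\pi(X)$ and $y=y(x)$, we have $\norm x\le\norm X$, and so
\[
f(X)\ge\frac\lambda2\norm{x-y}^2-\Phi(y)-\sqrt2\,(1+\norm{x-y})-4E\rho.
\]
A link has at most $C\Lambda$ levels of copies and majorities, and $\sum\kappa_r\rho_r=1$ on each level. Hence $\Phi\le C\Gamma$ by \eqref{eq:phi}, and (c) follows.

(d) If $\norm X>2r_0$, then $\norm{\nabla f(X)}\ge\lambda\norm X-r_0\ge1$. Otherwise $U^*\nabla f(X)$ is the vector $\zeta$ of Lemma \ref{lem:stationary} at $x=U^*X$.
\end{proof}

\section{Progress Analysis for Arbitrary Algorithms}\label{app:info}

\subsection{What One Query Reveals}

Given a set $\cT$ of tokens, call an index \emph{known} if its certificate is contained in $\cT$. Let $V(\cT)$ be the span of the known basis vectors. Each token corresponds to one basis vector of a source, which we call its vector. Write $\Pi_V$ for the orthogonal projection onto $V$, and set $\delta'=\delta/(4\lambda n)$.

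\begin{lemma}\label{lem:helper}
If $V=V(\cT)$ and $\dist(x,V)<\delta'$, then $y(x)\in V$ and $\Psi(x)=\Psi(\Pi_Vx)$.
\end{lemma}
\begin{proof}
Let $y^\circ$ maximize \eqref{eq:Psi} over $\cY\cap V$. This restricted problem depends only on $\Pi_Vx$. By Slater's condition, the ball constraints have multipliers $\eta_r\ge0$. Let $D_\alpha$ be the partial derivative at $y^\circ$, in coordinate $\alpha$, of
\[
\lambda\ip{\Pi_Vx}y-\frac\lambda2\norm y^2+\Phi(y)-\sum_r\frac{\eta_r}2\norm{y_r}^2.
\]
For known $\alpha$ we have $D_\alpha\le\delta$, with equality if $y^\circ_\alpha>0$. We claim that $D_{\alpha'}\le\delta n/(n+1)$ for every unknown $\alpha'$.

Let $r$ be the register of $\alpha'$. By the definition of certificates, every input $q_{r'}(y^\circ)$ is supported on known indices, and so is every $z_{r'}$. Apart from the terms of the children of $r$, the partial derivatives in $r$ therefore have the form $\ip z{w_\alpha}$, with $z$ supported on known indices.

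Suppose that $\theta_r=0$. Then $\ip z{w_{\alpha'}}=0$. Each child $r'$ also has $\theta_{r'}=0$. Coordinate $\alpha'$ affects only unknown entries of its input, where $z_{r'}$ vanishes. Hence $D_{\alpha'}=0$.

Suppose that $\theta_r>0$, and let $k\le n$ be the number of known indices in $r$. The only child of $r$ is a copy. If $k=0$, then again $D_{\alpha'}=0$. If $k\ge1$, then \eqref{eq:ip} gives
\begin{equation}\label{eq:ratio}
\ip z{w_{\alpha'}}=\vartheta\cdot\frac1k\sum_{\alpha\text{ known}}\ip z{w_\alpha},\qquad
\vartheta=\frac{k\theta_r^2}{1+k\theta_r^2}\le\frac n{n+1}.
\end{equation}
The contribution of the child has the same form, with a nonnegative $z$ and a smaller $\theta$. It therefore satisfies \eqref{eq:ratio} with ``$\le$'' in place of ``$=$''. Adding the two parts gives $D_{\alpha'}\le\vartheta\delta$, which proves the claim.

Now replace $\Pi_Vx$ by $x$. The known derivatives do not change. The unknown ones change by at most $\sqrt2\lambda\delta'\le\delta/(n+1)$. Thus $y^\circ$ satisfies the optimality conditions on all of $\cY$, both for $x$ and for $\Pi_Vx$.
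\end{proof}

A query of carrier $i$ at $x\in\cH$, with sample $\xi$, \emph{issues} the following tokens.
\begin{itemize}
\item[(T1)] It issues $(j,g,i)$ if link $j$ is selected at $x$, and $\xi$ is successful and picks $g$.
\item[(T2)] It issues each pass token $e$ such that $i\in\own(\alpha)$ for some known index $\alpha$ of $\lock_e$.
\end{itemize}

\begin{lemma}\label{lem:carrier}
Let $V$ be spanned by $V(\cT)$ and some token vectors, and let $\dist(x,V)<\delta'$. Then the selected link is the same at $x$ and at $\Pi_Vx$. If it exists, its key has a known index. If $V'$ is spanned by $V$ and the vectors of the issued tokens, then $h_i(\cdot\,;\xi)=h_i(\Pi_{V'}\,\cdot\,;\xi)$ near $x$.
\end{lemma}
\begin{proof}
The unknown basis vectors of keys and locks are unit vectors orthogonal to $V'$. Near $x$, the corresponding coordinates are below $\delta$, so they vanish in $\bar x$. This gives the claims about the selected link. It also shows that projection does not change any $\omega_j$ or $\mu_{e,i}$, and that $\mu_{e,i}$ vanishes near $x$ unless (T2) applies. The remaining factors of the nonzero terms depend on $x$ only through inner products with issued token vectors.
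\end{proof}

We now define an \emph{ideal run} of the algorithm. Let $\cT_t$ be the set of tokens issued before round $t$. During round $t$, the word ``known'' refers to $\cT_t$, and each active client starts with its own subspace $V=V(\cT_t)$.

When a carrier queries $X$, it issues tokens at the point $\Pi_VU^*\pi(X)$ and adds their vectors to its subspace. A helper issues nothing. In both cases the reply is the gradient of
\[
\frac\lambda2\norm X^2-\Theta_i(\Pi_VU^*\pi(X);\xi),
\]
computed with the updated $V$.

\begin{lemma}\label{lem:ideal}
Let $U$ be a uniformly random isometry, with $d$ sufficiently large in terms of the parameters. Suppose that the ideal run issues pass token $E$ with probability at most $1/4$. Then the true run has $\E\|\nabla f(\hat X)\|^2\ge a^2/32$ for some fixed $U$.
\end{lemma}
\begin{proof}
Treat the output as one more query, with subspace $V(\cT_T)$. Fix all randomness other than $U$. Fix also one of the at most $NKT+1$ query slots, and a subspace $V$ spanned by basis vectors.

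Consider the event that this slot is used in the ideal run with current subspace $V$. Every reply seen by the client up to then is computed from the restriction of $U$ to a subspace of $V$. Hence the event, and the query $X$ on it, are determined by $U|_V$.

Given $U|_V$, the image of a unit vector orthogonal to $V$ is uniform on the unit sphere of $(UV)^\perp$. The conditional mean of $\dist(U^*\pi(X),V)^2$ is therefore at most
\[
\frac{16r_0^2\dim\cH}{d-\dim\cH}.
\]
By Markov's inequality and a union bound, for large $d$ all these distances are below $\delta'$ with probability at least $3/4$.

On this event the true and ideal runs coincide, by Lemmas \ref{lem:helper} and \ref{lem:carrier} and induction over the queries. If also $E\notin\cT_T$, then the $\pass_E$ coordinate of $U^*\pi(\hat X)$ is below $\delta'<1/2$. By Lemma \ref{lem:instance}(d), $\|\nabla f(\hat X)\|>a/4$ with probability at least $1/2$. Averaging over $U$ completes the proof.
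\end{proof}

\subsection{Counting Tokens}

Let $W=\lceil T/\tau\rceil$ be the number of windows, and let $G_0$ be the largest power of four with $G_0\le n^{2/3}$. We use five parameter choices, one for each term of \eqref{eq:cost}. The last column uses $T\ge N/S\ge\tau$.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|cccccc|c}
&$G$&$\gamma$&$p$&$J$&$E$&$m$&$\Gamma$ is at most $C$ times\\\hline
(i)&$1$&$1$&$1$&$T$&$1$&$n$&$\Lambda T$\\
(ii)&$1$&$1$&any&$\lceil4pSKT\rceil$&$1$&$n$&$\Lambda(1+pSKT)$\\
(iii)&$n$&$n$&$1$&$\lceil4ST/n\rceil$&$1$&$n$&$ST/\sqrt N$\\
(iv)&$G_0$&$G_0$&$1$&$1$&$2W$&$\lceil G/4\rceil$&$N^{1/3}\,T/\tau$\\
(v)&any&$1$&$1/K$&$\sqrt{n/G}$&$2W$&$\lceil JG/(4\Lambda)\rceil$&$\Lambda\sqrt{N/G}\;T/\tau$
\end{tabular}
\end{center}

\begin{lemma}\label{lem:count}
In each of the five cases, under any $\tau$-separated rule, the ideal run issues pass token $E$ with probability at most $1/4$.
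\end{lemma}
\begin{proof}
We first show that every certificate of $\topr_j$ contains tokens from more than $G/4$ blocks of link $j$. Mark the registers that have an index whose certificate is contained in the given one. A marked majority gate has at least half of its parents marked. If at most a quarter of layer $0$ were marked, Lemma \ref{lem:expander} would leave $\topr_j$ unmarked, which is false.

It follows that every certificate of $\lock_e$ contains more than $JG/4$ block tokens. All of them belong to stage $e$.

\textbf{Cases (i)--(iii).} Suppose that the pass token is issued. Tokens of link $j$ can be issued only once $\key_j$ has a known index. More than $G/4$ blocks must receive a token before the successor has a known index. Hence there are $J$ disjoint nonempty intervals of rounds, all before the pass token is issued, in which this happens for links $1,\dots,J$.

In (i), this needs more than $T$ rounds. In (ii), it needs $J$ successful samples, while their expected number is at most $pSKT\le J/4$. In (iii), each carrier holds one block, so it needs more than $Jn/4\ge ST$ participations.

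\textbf{Cases (iv) and (v).} Let $t_e$ be the first round in which pass token $e$ is issued, and let $t_0=-1$. For $e\ge2$, every certificate of a key in stage $e$ contains pass token $e-1$. Thus block tokens of stage $e$ are issued only after round $t_{e-1}$.

In (v), attach $K$ independent samples to each participation. Call the participation \emph{heavy} if more than $\Lambda$ of them are successful. In (iv), call no participation heavy.

We claim that for every completed stage $e$, the interval $(t_{e-1},t_e]$ meets two windows or contains a heavy participation. Suppose not. Then each carrier participates at most once in the interval. It issues at most one block token of stage $e$ in (iv), and at most $\Lambda$ in (v).

Let carrier $i$ issue pass token $e$ in round $t_e$, through the known index $\alpha$. The certificate of $\alpha$ contains more than $JG/4$ block tokens, all issued in $(t_{e-1},t_e)$. They therefore name at least $m$ carriers. So $\own(\alpha)$ consists of carriers that were active in $(t_{e-1},t_e)$. Since $i\in\own(\alpha)$, carrier $i$ participates twice in the interval. This contradiction proves the claim.

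The intervals are disjoint. The number of completed stages is thus at most $W-1$ plus the number of heavy participations. This settles (iv). In (v), a participation is heavy with probability at most
\[
\binom K{\Lambda+1}K^{-\Lambda-1}\le\frac1{(\Lambda+1)!}\le2^{-\Lambda}\le\frac1{4N}.
\]
There are at most $ST\le NW$ participations. By Markov's inequality, $W$ or more of them are heavy with probability at most $1/4$.
\end{proof}

\section{Proofs of the Minimax Lower Bound and the Transient Time}\label{app:final}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that $\Err(T)\le\eps^2$ for some $\eps>0$. Put $P=L\Delta/\eps^2$, $s=\sigma^2/(K\eps^2)$ and $\eps_0=a/6$. Replace \eqref{eq:F} by
\[
X\longmapsto\frac{L_0\eps^2}{L\eps_0^2}\,F_i\Big(\frac{L\eps_0}{L_0\eps}X;\xi\Big).
\]
This multiplies gradients by $\eps/\eps_0$ and makes every $f_i$ $L$-smooth. By Lemma \ref{lem:instance}, there is a constant $C_3\ge1$ such that the variance is at most $C_3\eps^2G/p$ and the initial gap is at most $C_3\Gamma\eps^2/L$.

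By Lemmas \ref{lem:ideal} and \ref{lem:count}, each of the five cases gives an instance on which the error exceeds $\eps^2$. If its variance is at most $\sigma^2$, its gap must exceed $\Delta$. In that event $P\le C_3\Gamma$.

Cases (i), (iii) and (iv) have zero variance. Together they give
\begin{equation}\label{eq:noiseless}
P\,\mathsf C(0)\le C\Lambda T.
\end{equation}
If $s\le C_3$, then $\mathsf C(s)\le C\,\mathsf C(0)$, and nothing more is needed. Assume now that $s>C_3$.

Case (ii) with $p=C_3/(Ks)$ gives $P\le C\Lambda(1+ST/s)$. Hence
\begin{equation}\label{eq:stat}
P\le C\Lambda\qquad\text{or}\qquad Ps/S\le C\Lambda T.
\end{equation}
If $s>N$, then $\tau\sqrt{s/N}\le s/S$, so this covers the last term of \eqref{eq:cost} as well. If $s\le N$, use case (v), where $G$ is the largest power of four with $G\le\min\{n,s/C_3\}$. The variance is at most $C_3\eps^2GK\le\sigma^2$, and $G\ge cs$. Therefore
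\begin{equation}\label{eq:middle}
P\,\tau\sqrt{s/N}\le C\Lambda T.
\end{equation}
By \eqref{eq:noiseless}--\eqref{eq:middle}, either $\eps^2\ge L\Delta/(C\Lambda)$ or $\mathsf T(\eps)\le C\Lambda T$. Lemma \ref{lem:convert} now gives the stated bound.

It remains to check $F_0$. In \eqref{eq:F}, carriers have zero gradient at $0$. By Lemma \ref{lem:helper} with $\cT=\emptyset$, the vector $y(0)$ is supported on $\key_1$. Optimality in that coordinate gives $\lambda\norm{y(0)}\le1+C_1a\le2$. After rescaling, $F_0\le C\eps^2$. The argument above uses an instance only to rule out $P>C_3\Gamma\ge1$, and in that case $F_0\le CL\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:transient}]
Let $T_0=KL\Delta/\sigma^2$. A direct computation gives
\[
\Big(\frac{\cR_2}{\cR_1}\Big)^6=\frac{T_0}T\cdot\frac{S^3\tau^4}{N^2},\qquad
\Big(\frac{\cR_3}{\cR_1}\Big)^2=\frac{T_0}T\cdot S\Big(1+\frac{\sqrt N}S+\frac\tau{N^{1/3}}\Big)^2.
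\]
Moreover, $S\tau^2N^{-2/3}$ is at most the geometric mean of $N/S$ and $S^3\tau^4/N^2$. So $T\ge T_{\rm tr}$ implies $\cR(T)\le C\cR_1$, and Theorem \ref{thm:upper} gives the first claim.

Under the hypothesis of the second claim, Theorem \ref{thm:lower} gives $\cR(T)\le CA(\log N)\cR_1$. The two identities then give $T_{\rm tr}/T\le(CA\log N)^6$, after enlarging $C$.
\end{proof}

\end{document}
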